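\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\Qc}{Q^{\mathrm{c}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Sample Size for Perfect Generalization at Every Width:\\ Linear for Tanh, Quadratic for Erf}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network trained from a small initialization can reach zero generalization error with fewer samples than parameters. Zhao, Bai and Zhang observed this for a single-neuron target and linked it to ``separation sample sizes'', which grow with the width. We determine how many samples are needed when the width is arbitrary. We study plain gradient flow on both layers of a two-layer sigmoidal network with Gaussian inputs in $\R^d$, started from any sufficiently small initialization (for odd activations, any with a nearly uniform initial imbalance ratio). The answer is a dichotomy. If the derivative of the activation is not a multiple of a Gaussian or Student density, as for tanh and the logistic function, then $O(d)$ samples give exact recovery at all widths simultaneously. If it is, as for erf and arctan, then at every width $m\ge d+2$ recovery has a sharp threshold at $d^2/4$ samples. Both statements come from a necessary and sufficient semidefinite condition on the inputs, in which the width does not appear. We also show that $d+2$ samples, one more than the optimistic sample size, let a tanh network of any width recover the target with positive probability. A local form of the dichotomy holds for targets with several neurons.
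\end{abstract}

\section{Introduction}

A network with more parameters than samples can fit its data in infinitely many ways, and many of these fits generalize poorly. Gradient training nevertheless tends to select good ones. The strongest form of this phenomenon is \emph{perfect generalization}, or \emph{recovery}: training converges to a network that equals the target function at every input.

Two thresholds have been proposed to explain when it happens. The optimistic sample size \cite{optimistic,llr} is the number of samples needed in the best possible case. For a single-neuron target in $\R^d$ it is $d+1$. The separation sample size \cite{structure} is the number at which a branch of perfect solutions detaches from the other global minima, for generic inputs. Zhao, Bai and Zhang \cite{source} compared both thresholds with actual training. They proved that the trajectory from a small initialization is governed by an \emph{initial imbalance ratio} between the neurons. In their two-neuron experiments, recovery occurs on a null set of ratios at the optimistic sample size, and on a set of positive measure at the separation sample size.

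These recovery statements are empirical. Moreover, separation sample sizes grow with the width, so they leave the motivating question open: does a wide network have to pay for its redundant neurons with samples? We show that the answer depends on the activation, and that it differs for activations whose graphs are nearly identical. Our conclusions are the following.

\textbf{Effect of the training inputs:} Once the trajectory with identical neurons finds the target, recovery by a wide network is decided by one semidefinite feasibility problem that does not involve the width. If it is feasible, all small balanced initializations recover the target. Otherwise almost none do (Theorem~\ref{thm:criterion}).

\textbf{Effect of sample size:} For Gaussian inputs we prove (Theorems~\ref{thm:main} and~\ref{thm:plusone}):
\begin{enumerate}[(i)]
\item For tanh, the logistic function and every other sigmoid outside one explicit family, $O(d)$ samples give recovery at every width.
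\item The exceptional family consists of the Gaussian and Student distribution functions, up to scaling and an additive constant. For these, wide networks have a sharp threshold at $d^2/4$ samples.
\item For tanh, recovery has positive probability already with $d+2$ samples, at every width.
\end{enumerate}

\textbf{Multi-neuron targets:} The same dichotomy determines whether the solutions that duplicate each target neuron attract an open set of initializations (Theorem~\ref{thm:multi}).

\section{Related works}

Gradient methods for a single-neuron target have been analyzed for one student neuron \cite{yehudai} and for overparameterized ReLU networks, on the population loss \cite{xudu} or on inputs correlated with the target \cite{chistikov}. Two ReLU neurons learn a linear target from $O(d)$ samples \cite{tinaz}. Exact recovery with a width-independent sample size is known for regularized objectives \cite{wang,akiyama}. It is also known for quadratic networks with fixed positive output weights, where the interpolating function becomes unique \cite{candesli,mannelli}; see \cite{martin} for teachers of extensive width. Our setting has neither a regularizer nor a sign constraint, and imperfect global minima always exist once $m\ge n+2$. For analytic activations the closest results are the local guarantees of \cite{llr}, which concern the linearized model, and of \cite{structure}, whose sample sizes grow with the width.

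Several of our tools have earlier sources. The matrix $S(\lambda)$ below is the splitting matrix of Fukumizu and Amari \cite{fukumizu}, with a dual vector in place of the residual. Requiring it to be positive definite is a local, unregularized analogue of the nondegenerate certificates in \cite{duval,akiyama,zhouge}. Our converse uses the rank-deficiency argument for factorized semidefinite programs \cite{burer,boumal} after a blow-up. Blow-ups were used to study degenerate saddles in \cite{achour}. Transferring a landscape from the population to a sample is in the spirit of \cite{mei}.

The constant $1/4$ comes from the ellipsoid fitting conjecture of \cite{saunderson}. After an approximate version \cite{bandeira}, the conjecture was proved in three independent papers \cite{misiakiewicz,delacerda,koehler}. We use the quantitative form due to Koehler and Sohn \cite{koehler}. What we add is that the same threshold governs the training of erf and arctan networks.

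\section{Preliminaries}

\subsection{Notations}

The network is $f_\theta(x)=\sum_{i=1}^m a_i\sigma(w_i^\top x)$, with $x\in\R^d$, $d\ge2$, and $\theta=(a_i,w_i)_{i\le m}$. The target is $f^*(x)=a_0\sigma(w_0^\top x)$ with $w_0\neq0$ and, without loss of generality, $a_0>0$. Given inputs $x_1,\dots,x_n$ and labels $y_l=f^*(x_l)$, we set
\[
F(\theta)=(f_\theta(x_l)-y_l)_{l\le n},\qquad \ell(\theta)=\tfrac12|F(\theta)|^2,
\]
and train by the gradient flow $\dot\theta=-\nabla\ell(\theta)$. The \emph{target set} is $Q^*=\{\theta: f_\theta\equiv f^*\}$. It contains the \emph{condensed branch}
\[
\Qc=\Big\{\theta:\ w_i=w_0\text{ and }a_i>0\text{ for all }i,\ \ \sum_i a_i=a_0\Big\}.
\]
We write $\theta^\circ$ for the point of $\Qc$ with all $a_i=a_0/m$.

\subsection{Two types of sigmoids}

\begin{definition}[Sigmoid]\label{def:sigmoid}
A sigmoid is a function $\sigma=b+\tau$, where $b\in\R$ and $\tau$ is odd, bounded and real analytic, such that $\tau'>0$, $\tau'''(0)\ne0$, the function $z\tau''(z)/\tau'(z)$ is strictly decreasing on $[0,\infty)$, and $z^2\tau'(z)$ has a finite limit as $z\to\infty$. It is of \emph{Student type} if
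\begin{equation}\label{eq:student}
(1+\beta_1z^2)\,\sigma''(z)+\beta_2\,z\,\sigma'(z)\equiv0\qquad\text{for some }\beta_1\ge0,\ \beta_2\in\R,
\end{equation}
and \emph{regular} otherwise.
\end{definition}

Equation \eqref{eq:student} says that $\sigma'$ is proportional to $e^{-\beta_2z^2/2}$ or to $(1+\beta_1z^2)^{-\beta_2/(2\beta_1)}$, a Gaussian or a scaled Student density. From now on $\sigma$ is a sigmoid.

\begin{example}
The functions $\tanh z$ and $1/(1+e^{-z})$ are regular sigmoids. The functions $\operatorname{erf}z$, $\arctan z$, $z/\sqrt{1+z^2}$ and the Gaussian distribution function $\Phi$ are sigmoids of Student type.
\end{example}

\subsection{Small initialization and recovery}

If $b\neq0$, the set of small initializations is the ball $\mathcal I_m(\delta)=\{\theta:|\theta|<\delta\}$.

If $b=0$, the origin is a saddle. Following \cite{source}, put $\gamma=\sum_l y_lx_l$ and $C_i(\theta)=a_i+w_i^\top\gamma/|\gamma|$. Here $\gamma\ne0$ unless all labels vanish, because $\gamma^\top w_0>0$. The direction of $(C_1,\dots,C_m)$ is the initial imbalance ratio. We consider the open set where it is nearly uniform up to signs:
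\[
\mathcal I_m(\delta)=\Big\{\theta:\ |\theta|^2<\min_i|C_i(\theta)|<\delta,\quad \max_i|C_i(\theta)|<(1+\delta)\min_i|C_i(\theta)|\Big\}.
\]
If $\vartheta$ satisfies the last inequality, then $\alpha\vartheta\in\mathcal I_m(\delta)$ for all small $\alpha>0$. An initialization with $a_i=\pm\alpha+O(\alpha^2)$ and $w_i=O(\alpha^2)$ also lies in $\mathcal I_m(\delta)$ for small $\alpha$.

\begin{definition}[Recovery]
Small initialization \emph{recovers} $f^*$ at width $m$ if, for some $\delta>0$, the flow from every point of $\mathcal I_m(\delta)$ converges to a point of $Q^*$. It \emph{misses} $f^*$ at width $m$ if, for some $\delta>0$, the flow from Lebesgue-almost every point of $\mathcal I_m(\delta)$ converges to a point of $\ell^{-1}(0)\setminus Q^*$.
\end{definition}

Recovery thus means that the error is exactly zero on an open set of initializations of positive scale. No limit $\delta\to0$ is taken.

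The subspace on which all neurons are equal is invariant under the flow. The \emph{symmetric trajectory} $\bar\theta(t)$ is the trajectory in this subspace that starts at the origin if $b\ne0$. If $b=0$, it is the one that leaves the origin along the one-dimensional unstable manifold, on the side $a_i>0$.

\section{Effect of the training inputs}

\begin{definition}[Certificate]\label{def:cert}
A certificate for the inputs is a vector $\lambda\in\R^n$ such that
\[
\sum_l\lambda_l\,\sigma(w_0^\top x_l)=0,\qquad \sum_l\lambda_l\,\sigma'(w_0^\top x_l)\,x_l=0,\qquad S(\lambda):=\sum_l\lambda_l\,\sigma''(w_0^\top x_l)\,x_lx_l^\top\succ0 .
\]
\end{definition}

\begin{theorem}\label{thm:criterion}
Let $n\ge d+1$. For almost every $(x_1,\dots,x_n)$, the following holds at each width $m$ for which the symmetric trajectory converges to $\theta^\circ$.
\begin{enumerate}[(i)]
\item If a certificate exists, small initialization recovers $f^*$.
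\item If no certificate exists and $m\ge d+2$, small initialization misses $f^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:criterion}, where we deduce it from the more general Theorem~\ref{thm:local}. To see why the width disappears, put $\Delta_i=w_i-w_0$ and $z=w_0^\top x$. Near $\Qc$,
\[
f_\theta(x)-f^*(x)\approx c\,\sigma(z)+\sigma'(z)\,u^\top x+\tfrac12\sigma''(z)\,x^\top Mx,
\]
where $c=\sum a_i-a_0$, $u=\sum a_i\Delta_i$ and $M=\sum a_i\Delta_i\Delta_i^\top$. Training brings the neurons to this region with positive output weights, so $M\succeq0$ however many neurons there are. A certificate is a combination of the samples that ignores $c$ and $u$ and detects every such $M\ne0$.

Part (ii) is the harder direction. Every point of $\Qc$ is a global minimum, so theorems on saddle avoidance do not apply directly. The loss is also degenerate there, so a dimension count does not show that the basin is small. We blow up the branch and show that, without a certificate, every direction along which the flow can approach it becomes a strict saddle.

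\section{Effect of sample size}

Our main theorem makes no assumption on the trajectory.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $\sigma$, $a_0$ and $|w_0|$, with the following property. Let $x_1,\dots,x_n$ be independent $N(0,I_d)$ vectors with $n\ge Cd$.
\begin{enumerate}[(i)]
\item If $\sigma$ is regular, then with probability at least $1-e^{-d}$, small initialization recovers $f^*$ at every width $m\ge1$.
\item Let $\sigma$ be of Student type, and let $d\to\infty$ with $a_0$, $|w_0|$ and $\eps>0$ fixed. With probability tending to one:
\begin{itemize}
\item if $n\le(\frac14-\eps)d^2$, small initialization misses $f^*$ at every width $m\ge d+2$;
\item if $n\ge(\frac14+\eps)d^2$, small initialization recovers $f^*$ at every width $m\ge1$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
activation & small initializations covered & sample size for wide networks\\
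\midrule
logistic & all & $\Theta(d)$\\
$\Phi$ & all & $(\frac14+o(1))\,d^2$\\
$\tanh$ & nearly uniform imbalance ratio & $\Theta(d)$\\
$\operatorname{erf}$, $\arctan$ & nearly uniform imbalance ratio & $(\frac14+o(1))\,d^2$\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:main} for common activations. The order $d$ is optimal, since the target has $d+1$ parameters.}
\end{table}

The proof is in Appendix~\ref{app:main}. The origin of the quadratic threshold is easiest to see for $\sigma=\Phi$. A Gaussian cloud of neurons $W\sim N(\sqrt{1+t}\,w_0,\,tR)$ has the mean output
\[
\E\,\Phi(W^\top x)=\Phi\Big(\sqrt{\tfrac{1+t}{1+t\,x^\top Rx}}\ w_0^\top x\Big).
\]
This agrees with the target neuron on the ellipsoid $x^\top Rx=1$. If an ellipsoid passes through all the inputs, the data cannot distinguish the cloud from the target, and such an ellipsoid exists until $n\approx d^2/4$. Equation \eqref{eq:student} is the infinitesimal form of this coincidence. For a regular sigmoid, spreading the neurons changes the profile of the output along $w_0$, and $O(d)$ samples reveal the change.

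If we ask only for positive probability, the threshold lies one sample above the optimistic sample size.

\begin{theorem}\label{thm:plusone}
Let $\sigma=\tanh$ and $m\ge2$.
\begin{enumerate}[(i)]
\item For $n=d+1$ and almost all inputs, the set of initializations from which the flow converges to a point of $\Qc$ has measure zero.
\item For $n=d+2$, there is a set of inputs of positive measure on which small initialization recovers $f^*$ at width $m$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:plusone}. For the condensed branch, this establishes the passage from zero to positive measure observed in \cite{source} and places it at $d+2$ for every width. In particular, separation sample sizes are not lower bounds for recovery, contrary to what is suggested in \cite[Appendix B]{source}.

\section{Extension to multi-neuron targets}\label{sec:multi}

Let $f^*(x)=\sum_{j=1}^k a_j^*\sigma(w_j^{*\top}x)$, where the $w_j^*$ are linearly independent, $a_j^*\ne0$ and $d\ge k(k+3)/2$. Each partition of the neurons into nonempty groups $I_1,\dots,I_k$ defines a condensed branch
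\[
\Qc=\Big\{\theta:\ w_i=w_j^*\text{ and }a_ia_j^*>0\text{ for }i\in I_j,\ \ \sum_{i\in I_j}a_i=a_j^*,\ \ j=1,\dots,k\Big\}\subset Q^* .
\]

\begin{theorem}\label{thm:multi}
Let the inputs be independent $N(0,I_d)$ vectors.
\begin{enumerate}[(i)]
\item Let $\sigma$ be regular. There is $C$, depending only on $\sigma$ and the Gram matrix of the $w_j^*$, such that for $n\ge Cd$ the following holds with probability at least $1-e^{-d}$. At every width, every condensed branch has an open neighborhood from which all trajectories converge to points of $Q^*$.
\item Let $\sigma$ be of Student type, $\eps>0$ and $k(d+1)\le n\le(\frac14-\eps)d^2$. With probability tending to one as $d\to\infty$, every condensed branch whose groups all have at least $d+2$ neurons attracts only a null set of initializations.
\end{enumerate}
\end{theorem}

Thus, for tanh, the local recovery guarantee of \cite{structure} holds on these branches with a number of Gaussian samples that does not depend on the width.

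\section{Conclusion}

Under small balanced initialization, redundant neurons increase the sample size needed for perfect generalization by at most a constant factor, unless the activation is of Student type. In that case they raise it from order $d$ to $d^2/4$.

The results have limitations. The radius $\delta$ depends on the width and the inputs, and we estimate neither it nor the constant $C$. The dichotomy concerns exact recovery: when the target is missed in Theorem~\ref{thm:main}, the error is positive but tends to zero with $\delta$. For odd activations we do not treat strongly nonuniform imbalance ratios, so an isotropic Gaussian initialization is covered only with positive probability. Theorem~\ref{thm:multi} does not show that small initialization reaches a condensed branch when $k\ge2$. That question remains open here, as does the threshold for Student-type activations at widths below $d+2$.

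\appendix
\section{Proof of Theorems}

The letters $c$ and $K$ denote positive constants, which may change from line to line unless they are explicitly fixed.

\subsection{Quoted results}

\begin{enumerate}[(F1)]
\item \emph{Convergence} (\cite{lojasiewicz}; see also \cite[Lemma 1]{source}). A gradient trajectory of an analytic function $\ell\ge0$ that has an accumulation point converges to a critical point. If $\ell(\theta^*)=0$ and $W$ is a neighborhood of $\theta^*$, all trajectories starting close enough to $\theta^*$ converge to zeros of $\ell$ in $W$.
\item \emph{Secants} \cite{kmp}. If a nonconstant gradient trajectory of an analytic function converges to $\theta_\infty$, then $(\theta(t)-\theta_\infty)/|\theta(t)-\theta_\infty|$ converges.
\item \emph{Reduction} \cite[Section 5.1]{shilnikov}. Let a smooth vector field have an equilibrium with symmetric negative semidefinite linearization. For every finite $p$ there are local $C^p$ coordinates in which the field reads $\dot\xi=V(\xi)$, $\dot\eta=L(\xi,\eta)\eta$. Here $L(0,0)$ has negative eigenvalues, and the center manifold $\{\eta=0\}$ is tangent at the equilibrium to the kernel of the linearization.
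\item \emph{Unstable equilibria} (\cite[Theorem III.7]{shub}, applied as in \cite{lee}). For a $C^2$ vector field, the points whose trajectories converge to an equilibrium at which the linearization has a positive eigenvalue form a null set.
\item \emph{Ellipsoid fitting} \cite[Theorem 1.2]{koehler}. Let $\xi_1,\dots,\xi_N$ be independent $N(0,I_D)$ vectors, with $N/D^2\to\nu\in(0,\infty)$. If $\nu<1/4$, then with probability tending to one some $R\succ0$ satisfies $\xi_l^\top R\xi_l=1$ for all $l$. If $\nu>1/4$, then
\[
\inf_{R\succeq0,\ \tr R=D}\ \inf_{r\ge0}\ \frac1N\sum_l\Big(\frac{\xi_l^\top R\xi_l}{\sqrt D}-r\Big)^2
\]
converges in probability to a positive constant.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

We first prove Theorem~\ref{thm:local} for the $k$-neuron targets of Section~\ref{sec:multi}, and then specialize to $k=1$. Put $z_j=w_j^{*\top}x$, $s_j=\operatorname{sign}a_j^*$, $U=\spn\{w_j^*\}$ and $n_0=k(d+1)$. For scalars $c_j,t_j$, vectors $u_j$ and symmetric matrices $M_j$, consider
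\begin{equation}\label{eq:g}
g(x)=\sum_{j=1}^k\Big[c_j\sigma(z_j)+\sigma'(z_j)\,u_j^\top x+s_j\sigma''(z_j)\,(t_j+x^\top M_jx)\Big].
\end{equation}
Let $\mathcal V$ be the space of these functions with all $t_j=0$. Let $\mathcal V_1\subset\mathcal V$ be the subspace with all $M_j=0$, and let $T=\{(g(x_l))_l:g\in\mathcal V_1\}\subset\R^n$. Define
\[
S_j(\lambda)=s_j\sum_l\lambda_l\,\sigma''(w_j^{*\top}x_l)\,x_lx_l^\top .
\]
A \emph{certificate} is a $\lambda\in T^\perp$ with all $S_j(\lambda)\succ0$. For $k=1$ this is Definition~\ref{def:cert}.

A \emph{fit} is a nonzero tuple $(M_j)$ of positive semidefinite matrices such that some $g\in\mathcal V$ with these $M_j$ vanishes at all inputs. Equivalently, $\sum_j\tr(S_j(\lambda)M_j)=0$ for all $\lambda\in T^\perp$. Separating the subspace $\{(S_j(\lambda))_j:\lambda\in T^\perp\}$ from the open cone of positive definite tuples shows that \emph{a certificate exists if and only if no fit exists}.

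\begin{lemma}\label{lem:indep}
Let $d\ge k$ and suppose that $g\equiv0$ in \eqref{eq:g}. Assume either that all $t_j=0$, or that $\sigma$ is regular, $t_j\ge0$ and $M_j\succeq0$ for all $j$. Then all $c_j,u_j,t_j,M_j$ vanish.
\end{lemma}

\begin{proof}
Complete $z_1,\dots,z_k$ to linear coordinates on $\R^d$, and let $g_j$ be the $j$th summand. The other summands are polynomials in $z_j$. So, with the other coordinates fixed,
\[
g_j=c_j\sigma(z_j)+p_1(z_j)\sigma'(z_j)+p_2(z_j)\sigma''(z_j),\qquad \deg p_1\le1,\quad\deg p_2\le2,
\]
is a polynomial in $z_j$. Average it against $R^{-1}\varphi(\pm z_j/R)$, where $\varphi$ is a smooth probability density supported in $[1,2]$. After one integration by parts in the last term, the last two terms contribute $O(\int_R^{2R}\sigma')$, which tends to zero as $R\to\infty$. The averages therefore tend to $c_j\sigma(\pm\infty)$. Hence the polynomial is constant and these two limits are equal. This gives $c_j=0$ and $g_j\equiv0$.

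Now take $x=zv$ with $w_j^{*\top}v=1$. Then
\[
(u_j^\top v)\,z\sigma'(z)+s_j\sigma''(z)\,(t_j+z^2\,v^\top M_jv)\equiv0 .
\]
If $t_j>0$ and $M_j\succeq0$, this is \eqref{eq:student}, which is excluded. So $t_j=0$. The term of order $z$ gives $u_j^\top v=0$, and then $v^\top M_jv=0$. Since $v$ was arbitrary, $u_j=0$ and $M_j=0$.
\end{proof}

We use the following fact several times. Given a $p$-dimensional space of analytic functions, for almost every choice of $p$ points no nonzero member vanishes at all of them. Indeed, the evaluation determinant of a basis is a nonzero analytic function of the points.

\begin{lemma}\label{lem:generic}
Let $n\ge n_0$. Almost all inputs have the following two properties, and we call such inputs \emph{generic}.
\begin{enumerate}[(a)]
\item No nonzero member of $\mathcal V_1$ vanishes at $n_0$ of the inputs.
\item If $(M_j)$ is a fit, $\lambda\in T^\perp$ and $S_j(\lambda)M_j=0$ for all $j$, then $\lambda=0$.
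\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal V_2$ be spanned by the functions $\sigma'(z_j)$ and $\sigma''(z_j)v^\top x$, $v\in\R^d$. Let $\mathcal V_3=\{g\circ P_U:g\in\mathcal V\}$, where $P_U$ is the orthogonal projection onto $U$. We have $\dim\mathcal V_1=n_0$ by Lemma~\ref{lem:indep}, $\dim\mathcal V_2\le n_0$, and $\dim\mathcal V_3\le k(k+1)(k+2)/2\le n_0$. So there is an open set $\mathcal X$ of inputs, of full measure, on which no nonzero member of any of these three spaces vanishes at $n_0$ inputs. This gives (a).

Write $M_j=Y_jY_j^\top$ with $Y_j\in\R^{d\times d}$ not all zero. Consider the map
\[
\big((c_j,u_j,Y_j)_j,\ (x_l)_l\big)\longmapsto(g(x_l))_l,\qquad (x_l)_l\in\mathcal X,\quad t_j=0 .
\]
We claim that $0$ is a regular value. Suppose that $\lambda\ne0$ is orthogonal to the image of the differential at a zero. Varying $c_j$ and $u_j$ gives $\lambda\in T^\perp$, so by (a) the support of $\lambda$ has more than $n_0$ elements. Varying $x_l$ gives $\nabla g(x_l)=0$ on this support. For $v\perp U$ we have $\partial_vg\in\mathcal V_2$, so $\partial_vg\equiv0$. Thus $g\in\mathcal V_3$. Since $g$ vanishes at all inputs, $g\equiv0$, which contradicts Lemma~\ref{lem:indep}.

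By the parametric transversality theorem \cite[Section 2.3]{guillemin}, for almost all fixed inputs $0$ is a regular value of the map in $(c_j,u_j,Y_j)_j$ alone. The gradient of $\sum_l\lambda_lg(x_l)$ in $Y_j$ is $2S_j(\lambda)Y_j$, and it vanishes when $S_j(\lambda)M_j=0$. This proves (b).
\end{proof}

\begin{theorem}\label{thm:local}
Let $n\ge n_0$, let the inputs be generic, and let $\Qc$ be a condensed branch.
\begin{enumerate}[(i)]
\item If a certificate exists, then $\ell^{-1}(0)$ coincides with $\Qc$ near each point of $\Qc$. All trajectories starting in some open neighborhood of $\Qc$ converge to points of $\Qc$.
\item Suppose that no certificate exists and all $|I_j|\ge d+2$, or that $n=n_0$ and $m>k$. Then the initializations from which the flow converges to a point of $\Qc$ form a null set.
\end{enumerate}
\end{theorem}

\noindent\textbf{Sketch of the proof:} Part (i) is a Taylor expansion. For (ii) we pass to a center manifold, on which the residual is, to leading order, a quadratic map $B$ of the distance vector to $\Qc$. A trajectory cannot approach $\Qc$ along a zero of $B$, because it would stop at an imperfect interpolant first. In any other direction the residual rewards splitting a group further, so that direction is unstable.

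\begin{proof}[\textbf{Formal proof of Theorem~\ref{thm:local}}]
Put $\Delta_i=w_i-w_j^*$ for $i\in I_j$. For $\lambda\in T^\perp$ and $\theta$ near a point of $\Qc$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\lambda^\top F(\theta)=\frac12\sum_j\sum_{i\in I_j}|a_i|\,\Delta_i^\top S_j(\lambda)\Delta_i+O(|\Delta|^3).
\end{equation}
If $\lambda$ is a certificate, the right side is at least $c|\Delta|^2$. So $F(\theta)=0$ forces $\Delta=0$. Then $\sum_{i\in I_j}a_i=a_j^*$ by Lemmas~\ref{lem:indep} and~\ref{lem:generic}(a). Together with (F1), this proves (i). We prove (ii) in four steps.

\medskip\noindent\textbf{Step 1: the quadratic map.}
For $q\in\Qc$ with output weights $a_i$, let $J_q=DF(q)$. Its image is $T$. By Lemmas~\ref{lem:indep} and~\ref{lem:generic}(a), its kernel is the orthogonal sum of the tangent space of $\Qc$ and
\[
N_q=\Big\{\text{displacements }\Delta\text{ of the input weights}:\ \sum_{i\in I_j}a_i\Delta_i=0\text{ for all }j\Big\}\neq\{0\}.
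\]
Let $P$ be the orthogonal projection onto $T^\perp$. On $N_q$ define
\[
B_q(\Delta)=\tfrac12P\,D^2F(q)[\Delta,\Delta],\qquad H_q(\Delta)=\tfrac12|B_q(\Delta)|^2 .
\]
For $\lambda\in T^\perp$, the number $\lambda^\top B_q(\Delta)$ is the main term of \eqref{eq:taylor}. In particular $B_q(\Delta)$ is a linear function of the matrices $M_j(\Delta)=\sum_{i\in I_j}|a_i|\Delta_i\Delta_i^\top$. We claim:
\begin{enumerate}[(A)]
\item If $\Delta\ne0$ and $B_q(\Delta)=0$, then $DB_q(\Delta):N_q\to T^\perp$ is onto.
\item If $B_q(\Delta)\ne0$, then $\nabla^2H_q(\Delta)$ has a negative eigenvalue.
\end{enumerate}

For (A), note that $(M_j(\Delta))$ is a fit. Let $\lambda\in T^\perp$ be orthogonal to the image of $DB_q(\Delta)$. The displacement $E_i=S_j(\lambda)\Delta_i$ belongs to $N_q$, so
\[
0=\lambda^\top DB_q(\Delta)E=\sum_j\sum_{i\in I_j}|a_i|\,|S_j(\lambda)\Delta_i|^2 .
\]
Hence $S_j(\lambda)M_j(\Delta)=0$ for all $j$, and $\lambda=0$ by Lemma~\ref{lem:generic}(b).

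Claim (B) is vacuous if $n=n_0$, since then $T^\perp=\{0\}$. Otherwise put $\lambda=B_q(\Delta)$, and let $(M_j)$ be a fit, which exists because no certificate does. If all $S_j(\lambda)$ were positive semidefinite, then $\sum_j\tr(S_j(\lambda)M_j)=0$ would give $S_j(\lambda)M_j=0$ for all $j$, contrary to Lemma~\ref{lem:generic}(b). So $v^\top S_j(\lambda)v<0$ for some $j$ and $v$. Since $|I_j|\ge d+2$, there is a nonzero $\zeta\in\R^{I_j}$ with $\sum a_i\zeta_i=0$ and $\sum a_i\zeta_i\Delta_i=0$. Put $E_i=\zeta_iv$ on $I_j$ and $E_i=0$ elsewhere. Then $E\in N_q$ and $B_q(\Delta+tE)=\lambda+t^2B_q(E)$. Therefore
\[
H_q(\Delta+tE)=H_q(\Delta)+\frac{t^2}2\Big(\sum_{i\in I_j}|a_i|\zeta_i^2\Big)v^\top S_j(\lambda)v+O(t^4),
\]
which proves (B).

\medskip\noindent\textbf{Step 2: the flow on a center manifold.}
Fix $q_0\in\Qc$ and apply (F3) with $p=10$. Let $\mathcal W=\{\eta=0\}$ and $\pi(\xi,\eta)=(\xi,0)$. The manifold $\mathcal W$ contains all nearby equilibria. If a trajectory stays near $q_0$ and converges to a point of $\Qc$, its image under $\pi$ is a trajectory with the same limit. Countably many neighborhoods of this kind cover $\Qc$, and preimages of null sets under the flow maps and under $\pi$ are null. It therefore suffices to show that the points of $\mathcal W$ whose trajectories stay near $q_0$ and converge to a point of $\Qc$ form a null set in $\mathcal W$.

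For $q\in\Qc$ near $q_0$, the tangent space of $\mathcal W$ at $q$ is invariant under the symmetric matrix $J_q^\top J_q$. It is close to $\ker J_q$ and has the same dimension, so it equals $\ker J_q$. Identify the spaces $N_q$ with one Euclidean space by isometries depending smoothly on $q$. Then
\[
\theta=\pi(q+y)=q+y+O(|y|^2),\qquad q\in\Qc,\ y\in N_q,
\]
defines coordinates on $\mathcal W$, in which the induced metric is $I+O(|y|)$.

At such a point, $F=O(|y|^2)$ and $PF=B_q(y)+O(|y|^3)$. The vector $\nabla\ell=J_q^\top F+O(|y|^3)$ is tangent to $\mathcal W$, so its component orthogonal to $\ker J_q$ is $O(|y||\nabla\ell|)=O(|y|^3)$. Hence $J_q^\top F=O(|y|^3)$, and so $(I-P)F=O(|y|^3)$. We obtain
\begin{equation}\label{eq:center}
F=B_q(y)+O(|y|^3),\qquad \ell=H_q(y)+O(|y|^5).
\end{equation}
These are Taylor expansions in $y$, valid for every $q$, so they may be differentiated. The flow on $\mathcal W$ is the gradient flow of $\ell$ in the induced metric. Thus $\dot y=-\nabla H_q(y)+O(|y|^4)$ and $\dot q=O(|y|^4)$.

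Write $y=ru$ with $|u|=1$, and use the time $s$ given by $ds=r^2dt$. Since $H_q$ is homogeneous of degree four,
\begin{equation}\label{eq:blowup}
r'=-4H_q(u)\,r+O(r^2),\qquad u'=-\nabla H_q(u)+4H_q(u)\,u+O(r),\qquad q'=O(r^2).
\end{equation}
By Taylor's theorem this vector field extends to a $C^2$ field across $r=0$.

\medskip\noindent\textbf{Step 3: the flow does not approach along zeros of $B_q$.}
There are $c_0,\eta_0>0$ such that
\begin{equation}\label{eq:pl}
|\nabla\ell|\ge c_0\,r\,|F|\qquad\text{whenever }0<r\le\eta_0\text{ and }|F|\le\eta_0r^2 .
\end{equation}
Otherwise there is a sequence with $r\to0$, $|F|/r^2\to0$, $(q,u)\to(\bar q,\bar u)$, $F/|F|\to\lambda$ and $DF^\top F/|F|=o(r)$. Then $B_{\bar q}(\bar u)=0$ by \eqref{eq:center}, and $J_{\bar q}^\top\lambda=0$, that is, $\lambda\in T^\perp$. For unit $E\in N_q$ we have $DF(\theta)E=r\,D^2F(q)[u,E]+O(r^2)$. So the unit vector $\lambda$ is orthogonal to the image of $DB_{\bar q}(\bar u)$, contrary to (A).

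Suppose that at some time $r=r_1\in(0,\eta_0/2]$ and $|F|\le\eta_1r_1^2$, where $\eta_1\le\eta_0/4$. Since $|F|$ does not increase, \eqref{eq:pl} applies as long as $r\in[r_1/2,2r_1]$. Unless the trajectory is constant, during this time
\[
-\frac{d}{dt}|F|=\frac{|\nabla\ell|^2}{|F|}\ge\frac{c_0r_1}{2}\,|\dot\theta| .
\]
The distance traveled is then at most $2\eta_1r_1/c_0$. If $\eta_1$ is a small enough constant, $r$ never leaves the interval, and the trajectory does not converge to $\Qc$. So any trajectory in $\mathcal W\setminus\Qc$ converging to a point $q_\infty\in\Qc$ eventually satisfies $|F|>\eta_1r^2$. By \eqref{eq:center}, $\liminf H_q(u)>0$.

\medskip\noindent\textbf{Step 4: the remaining directions are unstable.}
For such a trajectory, \eqref{eq:blowup} gives $-Kr\le r'\le-cr$ at late times. Hence $s\to\infty$ and $|q-q_\infty|=O(r^2)$, so $\theta-q_\infty=ru+O(r^2)$. By (F2), $u$ converges to some $u_\infty$. The point $(r,u,q)=(0,u_\infty,q_\infty)$ is then an equilibrium of \eqref{eq:blowup}, and $h:=H_{q_\infty}(u_\infty)>0$.

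The sphere $\{r=0,\ q=q_\infty\}$ is invariant, and on its tangent space $u_\infty^\perp$ the linearization is $4h-\nabla^2H_{q_\infty}(u_\infty)$. By homogeneity and the equilibrium condition,
\[
\nabla^2H_{q_\infty}(u_\infty)\,u_\infty=3\nabla H_{q_\infty}(u_\infty)=12h\,u_\infty .
\]
The eigenvector with negative eigenvalue given by (B) is therefore orthogonal to $u_\infty$, and the linearization has a positive eigenvalue. By (F4) these trajectories fill a null set. Since $\Qc$ is itself null in $\mathcal W$, the proof is complete.
\end{proof}

We return to $k=1$. If $b=0$, \emph{flipping} a neuron, $(a_i,w_i)\mapsto-(a_i,w_i)$, preserves $f_\theta$, commutes with the flow and changes the sign of $C_i$. The next lemma is a uniform version of the case of \cite[Theorem 1]{source} that we need.

\begin{lemma}\label{lem:track}
Fix the inputs, the width and a time $t_1\ge0$. For every $\eta>0$ there is $\delta>0$ such that each trajectory from $\mathcal I_m(\delta)$ passes within $\eta$ of $\bar\theta(t_1)$, after flipping some neurons if $b=0$.
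\end{lemma}

\begin{proof}
For $b\ne0$ this is continuous dependence on the initial point. Let $b=0$, and flip neurons so that all $C_i>0$. The flow is $\dot\theta=L\theta+\mathcal N(\theta)$, where $\mathcal N$ vanishes to third order and $L$ acts on each neuron by
\[
\tau'(0)\begin{pmatrix}0&\gamma^\top\\ \gamma&0\end{pmatrix}.
\]
The only positive eigenvalue of this block is $\mu=\tau'(0)|\gamma|$, with eigenvector $v=\frac12(1,\gamma/|\gamma|)$. The orthogonal projection of $(a_i,w_i)$ onto it is $C_iv$. After a shift of time, $\bar\theta(t)=e^{\mu t}(v,\dots,v)+O(e^{3\mu t})$ as $t\to-\infty$.

Let $\alpha=\min_iC_i<\delta$, start the trajectory at the time $t_0$ with $e^{\mu t_0}=\alpha$, and put $y=\theta-\bar\theta$. The definition of $\mathcal I_m(\delta)$ gives
\[
|e^{L(t-t_0)}y(t_0)|\le\sqrt\alpha+K\delta e^{\mu t}.
\]
Let $Y=e^{-\mu t}(|y|-\sqrt\alpha)_+$. While $t\le t_1$ and $Y\le1$, we have $|\mathcal N(\theta)-\mathcal N(\bar\theta)|\le K(e^{2\mu t}+|y|^2)|y|$. Duhamel's formula then gives
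\[
Y(t)\le K\delta+K\int_{t_0}^t\big(\sqrt\alpha\,e^{\mu s}+\alpha^{3/2}e^{-\mu s}+e^{2\mu s}Y(s)\big)ds\le K\sqrt\delta+K\int_{t_0}^te^{2\mu s}Y(s)\,ds .
\]
By Gronwall's inequality $Y\le K\sqrt\delta$, with $K$ independent of $t_0$. For small $\delta$ this bound persists up to $t_1$, and $|y(t_1)|\le K\sqrt\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:criterion}}]
Let the inputs be generic, and let $W$ be a small neighborhood of $\theta^\circ$. By Lemma~\ref{lem:track} and (F1), for small $\delta$ every trajectory from $\mathcal I_m(\delta)$ converges, up to flips, to a zero of $\ell$ in $W$. Part (i) now follows from Theorem~\ref{thm:local}(i).

For (ii), we first check that $Q^*\cap W=\Qc\cap W$ if $W$ is small. Take an auxiliary generic set of $\dim\mathcal V$ inputs at which no nonzero member of $\mathcal V$ vanishes. By Lemma~\ref{lem:indep} it has no fit, so it has a certificate. Its loss vanishes on $Q^*$, and Theorem~\ref{thm:local}(i) gives the claim. So a trajectory from $\mathcal I_m(\delta)$ whose limit lies in $Q^*$ converges, up to flips, to a point of $\Qc$. By Theorem~\ref{thm:local}(ii) this happens only on a null set.
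\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:multi}}\label{app:main}

We show that the symmetric trajectory converges (Proposition~\ref{prop:sym}), and then determine when a certificate exists (Propositions~\ref{prop:regular} and~\ref{prop:student}).

Write $\hE$ for the average over the inputs and $\E$ for the expectation over $x\sim N(0,I_d)$. Call the inputs \emph{$\eps$-Gaussian} if $\|\hE xx^\top-I\|\le\eps$ and the empirical and Gaussian measures of every half-space differ by at most $\eps$. By the VC inequality and covariance concentration \cite[Sections 4.6 and 8.3]{vershynin}, $n\ge C_\eps d$ Gaussian inputs are $\eps$-Gaussian with probability at least $1-e^{-d}$.

\begin{lemma}\label{lem:limit}
Consider a sequence of $\eps$-Gaussian input sets, in arbitrary dimensions, with $\eps\to0$. Along the sequence, let $v_1,\dots,v_p$ be vectors whose Gram matrix tends to $\Sigma$, and let continuous functions $\varphi$ on $\R^p$ tend locally uniformly to $\varphi_\infty$. Put $\zeta=(v_i^\top x)_{i\le p}$ and let $Z\sim N(0,\Sigma)$.
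\begin{enumerate}[(a)]
\item If $|\varphi(\zeta)|\le K(1+|\zeta|^2)$, then $\hE\varphi(\zeta)\to\E\varphi_\infty(Z)$.
\item If $\varphi\ge-K$, then $\liminf\hE\varphi(\zeta)\ge\E\varphi_\infty(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the half-space condition and the Cram\'er--Wold theorem, the empirical law of $\zeta$ converges weakly to the law of $Z$. By the covariance condition $\hE|\zeta|^2\to\E|Z|^2$, so $|\zeta|^2$ is uniformly integrable. This gives (a), and (b) is Fatou's lemma.
\end{proof}

To prove a statement for all small $\eps$, we take counterexamples with $\eps\to0$, extract a subsequence along which all bounded scalars and inner products converge, and apply Lemma~\ref{lem:limit}. We call this \emph{passing to the limit}. The resulting $\eps$ does not depend on $d$.

\begin{proposition}\label{prop:sym}
There is $\eps>0$, depending only on $\sigma$, $a_0$ and $\rho=|w_0|$, such that for $\eps$-Gaussian inputs the symmetric trajectory converges to $\theta^\circ$ at every width.
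\end{proposition}

\begin{proof}
By Definition~\ref{def:sigmoid}, $\tau$ is strictly concave on $(0,\infty)$ and $\tau'''(0)<0$. The even function $\kappa(z)=z\tau'(z)/\tau(z)$ takes values in $(0,1)$ for $z\neq0$. It is strictly decreasing in $|z|$, because $1/\kappa(z)=\int_0^1\tau'(tz)/\tau'(z)\,dt$ and the integrand has positive logarithmic derivative in $z>0$.

Let $(a,w)$ be the common neuron. Put $A=ma/a_0$, $a_*=a_0/m\le a_0$, $z=w^\top x$, $z_0=w_0^\top x$ and $r=A\sigma(z)-\sigma(z_0)$. After rescaling time, the flow is
\begin{equation}\label{eq:sym}
\dot A=-\hE[r\sigma(z)],\qquad \dot w=-a_*^2A\,\hE[r\sigma'(z)x].
\end{equation}
Initially $A$ becomes positive. If $b=0$ this holds by definition. If $b\ne0$ it holds because $\dot A(0)=b\,\hE\sigma(z_0)$ is close to $b^2$. From then on $\hE r^2<\hE\sigma(z_0)^2$, so $A$ stays positive. We must show that $(A,w)\to(1,w_0)$.

\medskip\noindent\textbf{Step 1: a trapping region.}
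Let $\mathcal D=\{v:|v|=1,\ v^\top w_0=\frac{\sqrt3}2\rho\}$, and define
\[
\mathcal K=\{w:\ w^\top w_0\ge\tfrac12\rho|w|\}=\{w:\ v^\top w\ge0\text{ for all }v\in\mathcal D\},\qquad s=\min(1,|b|+|w|).
\]
Write $z=|w|G$ with $G$ standard Gaussian. For $w\in\mathcal K$, the function $\E[\tau(z_0)\mid G]$ of $G$ is odd, strictly increasing and $\rho\tau'(0)$-Lipschitz. Also $|\tau(z)|\ge\min(1,|w|)\,|\tau(G)|$. So we can fix $c_0>0$, depending on $\sigma$ and $\rho$, such that
\[
\E[\sigma(z)\sigma(z_0)]\ge2c_0s,\qquad 2c_0s^2\le\E\,\sigma(z)^2\le\frac{s^2}{2c_0}\qquad\text{for all }w\in\mathcal K .
\]
Fix $K_0=2\|\sigma\|_\infty/\sqrt{c_0}$ and $K_1=2a_0^2\tau'(0)\|\sigma\|_\infty$. Then fix $A_0\in(0,c_0^2/2]$ with $2K_1A_0^2<c_0$.

For $v\perp w$, Gaussian integration by parts in the direction $v$ gives
\begin{equation}\label{eq:stein}
\E[r\sigma'(z)\,v^\top x]=-(v^\top w_0)\,\E[\sigma'(z_0)\sigma'(z)].
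\end{equation}
For $|w|=R$ and $A\ge A_0$, the terms containing $b$ cancel by oddness, and
\[
R\,\E[r\sigma'(z)z]\ \ge\ \frac{A_0}{\sqrt{2\pi}}\int_\R t\,\tau(t)\tau'(t)\,e^{-t^2/(2R^2)}dt-\rho\,\tau'(0)\,\E[z^2\tau'(z)].
\]
As $R\to\infty$, the last expectation tends to $\lim_{t\to\infty}t^2\tau'(t)<\infty$. The integral increases to a positive limit, which is infinite if $\lim t^2\tau'(t)>0$. So we can fix $R>1$ for which the right side is positive.

Let $\Omega=\{w\in\mathcal K:|w|\le R\}$. Passing to the limit shows that, for small $\eps$, all $w\in\Omega$ and all $A\geq0$ with $As\le K_0$,
\begin{align}
&\hE[\sigma(z)\sigma(z_0)]\ge c_0s,\qquad c_0s^2\le\hE\,\sigma(z)^2\le s^2/c_0,\label{eq:e1}\\
&\hE[r\sigma'(z)\,v^\top x]<0\qquad\text{if }v\in\mathcal D\text{ and }v\perp w,\label{eq:e2}\\
&\hE[r\sigma'(z)z]>0\qquad\text{if }|w|=R\text{ and }A\ge A_0.\label{eq:e3}
\end{align}
To cover the case $b=0$, $w\to0$, write $A\sigma(z)=(As)\,\sigma(z)/s$. As a function of $w^\top x/|w|$, the ratio $\sigma(z)/s$ has uniformly linear growth and converges locally uniformly to a linear function. The identity \eqref{eq:stein} persists in this limit.

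While $w\in\Omega$, the loss bound and \eqref{eq:e1} give $As\le K_0$, and Cauchy--Schwarz gives $|\dot w|\le K_1A$. If $A\le A_0$, then \eqref{eq:e1} gives $\dot A\ge c_0s/2$. So $|w||\dot w|\le(2K_1/c_0)A\dot A$ as long as also $|w|\le1$. Integrating from the origin yields $|w|^2\le2K_1A^2/c_0<1$. Hence $|w|<1$ until $A$ reaches $A_0$, and $A\ge A_0$ afterwards.

The trajectory begins in $\Omega$. If $b=0$, this is because \eqref{eq:e2} at $w=0$ puts $\gamma$ in the interior of $\mathcal K$. By \eqref{eq:e3} the trajectory cannot cross the sphere $|w|=R$. Nor can it leave $\mathcal K$: by \eqref{eq:e2} and compactness of $\mathcal D$, near any boundary point we have $v^\top\dot w\ge0$ for every $v\in\mathcal D$ with $|v^\top w|$ small. So $w\in\Omega$ at all times.

\medskip\noindent\textbf{Step 2: nearly linear neurons.}
Let $b=0$. We claim that for small enough $\eta$ and $\eps$,
\begin{equation}\label{eq:e4}
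0<|w|\le\eta,\quad 0\le A|w|\le K_0,\quad |\hE[r\sigma'(z)x]|\le\eta\quad\Longrightarrow\quad\hE[r\,(\tau(z)-z\tau'(z))]>0 .
\end{equation}
Pass to the limit with $\eta,\eps\to0$. Let $A|w|\tau'(0)\to\beta\ge0$, and let $(z/|w|,z_0/\rho)$ tend in law to standard Gaussians $(G,G_0)$ with correlation $\omega$. Put $\beta_0=\E[G_0\tau(\rho G_0)]>0$. Testing the gradient against $w/|w|$ and $w_0/\rho$ gives $\beta=\omega\beta_0$ and $\beta\omega=\beta_0$. So $\omega=1$ and $\beta=\beta_0$.

Divide the integrand in \eqref{eq:e4} by $|w|^3$. Where $|z|/|w|\ge2\|\tau\|_\infty/\beta$, both factors eventually have the sign of $z$. Elsewhere the quotient is uniformly bounded. By Lemma~\ref{lem:limit}(b), the lower limit of its average is at least
\[
\tfrac13|\tau'''(0)|\ \E\big[(\beta G-\tau(\rho G))\,G^3\big].
\]
The function $(\beta G-\tau(\rho G))G$ has mean zero. By concavity it changes sign once as $|G|$ increases, from negative to positive. The expectation is therefore positive, which proves \eqref{eq:e4}.

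\medskip\noindent\textbf{Step 3: critical points.}
For small $\eps$, the only equilibrium of \eqref{eq:sym} with $w\in\Omega$ and $0<As\le K_0$ is $(1,w_0)$. To prove this, take counterexamples with $\eps\to0$. At an equilibrium $\hE[r\sigma(z)]=\hE[r\sigma'(z)z]=0$, so \eqref{eq:e4} gives $|w|>\eta$ if $b=0$. Thus $A$ is bounded for every $b$, and we may pass to the limit. The limit satisfies $\E[r\sigma(z)]=0$ and $\E[r\sigma'(z)v^\top x]=0$ for $v\in\spn\{w,w_0\}$. By \eqref{eq:stein} and $w\in\mathcal K$, we have $w=tw_0$ with $t>0$.

Put $\psi=\tau(z)^2\,(A-\tau(z_0)/\tau(z))$. By oddness the two equations become
\[
(A-1)b^2+\E\psi=0,\qquad \E[\psi\,\kappa(z)]=0 .
\]
Suppose $t<1$. The ratio $\tau(z_0)/\tau(tz_0)$ exceeds $1$. It is strictly decreasing in $|z_0|$, since its logarithmic derivative is $(\kappa(z_0)-\kappa(tz_0))/z_0$. By the second equation, $\psi$ changes sign at some $|z|=z_*$, necessarily from negative to positive. Hence $A>1$ and
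\[
\kappa(z_*)\,\E\psi=\E[\psi\,(\kappa(z_*)-\kappa(z))]>0,
\]
which contradicts the first equation. If $t>1$, all signs are reversed and we get the same contradiction. So $t=1$, and then $A=1$.

The counterexamples therefore have the form $(A,w)=(1,w_0)+h(\alpha,v)$, with $\alpha^2+|v|^2=1$ and $0<h\to0$. Since $|r|/h\le K(1+|v^\top x|)$, Lemma~\ref{lem:limit}(a) gives
\[
0=\hE\Big[\frac rh\big(\alpha\sigma(z)+\sigma'(z)v^\top x\big)\Big]\longrightarrow\E\big(\alpha\sigma(z_0)+\sigma'(z_0)v^\top x\big)^2 .
\]
The limit is positive by Lemma~\ref{lem:indep}, a contradiction.

\medskip\noindent\textbf{Step 4: convergence.}
Fix the inputs and the width, and suppose that $A\to\infty$. Then $b=0$, $w\to0$, and $p=Aw$ is bounded. From \eqref{eq:sym},
\[
\dot p=-a_*^2A^2\Big(\tau'(0)^2\,\hE[xx^\top]\,p-\tau'(0)\,\hE[\sigma(z_0)x]+o(1)\Big).
\]
Since $\hE xx^\top\succ0$ and $\int A^2dt=\infty$, the bracket tends to zero. So does $\hE[r\sigma'(z)x]$. By \eqref{eq:e4}, at late times
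\[
\frac d{dt}\big(a_*^2A^2-|w|^2\big)=-2a_*^2A\,\hE[r(\tau(z)-z\tau'(z))]<0,
\]
which contradicts $A\to\infty$. Hence the trajectory has an accumulation point, and by (F1) it converges to an equilibrium. The loss there is smaller than at the origin, so $As>0$. By Step 3 the limit is $(1,w_0)$.
\end{proof}

\begin{proposition}\label{prop:regular}
Let $\sigma$ be regular and let the target have $k$ neurons. There is $\eps>0$, depending only on $\sigma$ and the Gram matrix of the $w_j^*$, such that all $\eps$-Gaussian inputs have a certificate.
\end{proposition}

\begin{proof}
Otherwise there are fits along a sequence with $\eps\to0$. We may assume that the signs $s_j$ are constant and, after rotations, that $U=\R^k$ and the $w_j^*$ are fixed. Let $g\in\mathcal V$ be the corresponding function vanishing at the inputs, normalized by
\[
\sum_j\big(|c_j|+|u_j|+\tr M_j\big)=1 .
\]
Let $\varphi$ be a continuous, compactly supported function of $P_Ux$. Lemma~\ref{lem:limit}(a) gives
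\[
\sup_{|v|=1}\big|(\hE-\E)[\varphi\,\sigma''(z_j)(v^\top x)^2]\big|\to0,
\]
and likewise for $\varphi\,\sigma'(z_j)v^\top x$ and $\varphi\,\sigma(z_j)$. Diagonalizing each $M_j\succeq0$, we conclude that $\E[\varphi g]=(\E-\hE)[\varphi g]\to0$.

The function $\E[g\mid P_Ux]$ has the form \eqref{eq:g} on $U$. Its coefficients are $c_j$, $P_Uu_j$, $P_UM_jP_U\succeq0$ and $t_j=\tr M_j-\tr(P_UM_jP_U)\ge0$. Along a subsequence they converge. The limiting function is orthogonal to every $\varphi$, so it vanishes. Since $\sigma$ is regular, Lemma~\ref{lem:indep} shows that $c_j\to0$ and $\tr M_j\to0$. Hence $\sum_j|u_j|\to1$.

Now fix a nonzero $\varphi\ge0$. Because $g$ vanishes at the inputs,
\[
\hE\Big[\varphi\,\Big|\sum_j\sigma'(z_j)u_j^\top x\Big|\Big]\le K\sum_j(|c_j|+\tr M_j)\to0 .
\]
By Lemma~\ref{lem:limit}(a), the left side converges along a subsequence to the corresponding Gaussian expectation in $\R^{2k}$, with vectors $u_j$ that are not all zero. That expectation is positive by Lemma~\ref{lem:indep} and analyticity, a contradiction.
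\end{proof}

\begin{proposition}\label{prop:student}
Let $\sigma$ be of Student type, let the inputs be independent $N(0,I_d)$ vectors, and fix $\eps>0$. With probability tending to one as $d\to\infty$:
\begin{enumerate}[(i)]
\item if $n\le(\frac14-\eps)d^2$, there is no certificate, for any $k$;
\item if $n\ge(\frac14+\eps)d^2$, $k=1$ and $\rho=|w_0|$ is fixed, there is a certificate.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By (F5), after adding inputs if necessary, some $R\succ0$ has $x_l^\top Rx_l=1$ for all $l$. Take $M_1=R+\beta_1w_1^*w_1^{*\top}$ and $u_1=s_1\beta_2w_1^*$, and set all other coefficients to zero. By \eqref{eq:student}, $g$ vanishes at the inputs, so a fit exists.

(ii) A fit has $O(d)$ more free parameters than an ellipsoid, and we must show that they do not help. Take $w_0=\rho e_1$ and write $x=(G,\xi)$ with $\xi\in\R^D$, $D=d-1$. A certificate for a subset of the inputs extends by zeros to the whole set. Fix $\nu\in(\frac14,\frac14+\eps)$. For a small constant $\eta$, with probability tending to one at least $N=\lceil\nu D^2\rceil$ inputs satisfy $\eta\le|G|\le1/\eta$. Keep the first $N$ of them. Their components $\xi_l$ are independent standard Gaussians, independent of the $G_l$. In the rest of this proof, $\hE$ and $\E$ refer to these inputs and their conditioned law.

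Suppose that $M$ is a fit, and let $M'$ be its lower right $D\times D$ block. If $M'=0$, then $M$ is a positive multiple of $e_1e_1^\top$. In that case $g$ is a nonzero member of a fixed $(d+2)$-dimensional space of analytic functions, and almost surely no such function vanishes at $N\geq d+2$ inputs. So we may assume $\tr M'=1$. Dividing $g(x_l)=0$ by $\sigma''(\rho G_l)\ne0$ gives
\begin{equation}\label{eq:h}
\xi_l^\top M'\xi_l-1=h(x_l)\qquad(l\le N)
\end{equation}
for some $h\in\mathcal H$. Here $\mathcal H$ is spanned by $\mathcal F_0$ and by the products of members of $\mathcal F_1$ with coordinates of $\xi$, where
\[
\mathcal F_0=\spn\{1,\ G^2,\ G\sigma'/\sigma'',\ \sigma/\sigma''\},\qquad \mathcal F_1=\spn\{G,\ \sigma'/\sigma''\},
\]
and $\sigma$ and its derivatives are evaluated at $\rho G$. These functions of $G$ are bounded on the retained range. Put $\|h\|^2=\E h^2$.

\medskip\noindent\textbf{Step 1: $h$ is small.}
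We claim that, in probability and uniformly over $\tilde h\in\mathcal H$ with $\|\tilde h\|=1$ and over unit vectors $v$,
\begin{equation}\label{eq:ulln}
\hE\,\tilde h^2\to1,\qquad \hE\big[\tilde h\,((v^\top\xi)^2-1)\big]\to0 .
\end{equation}
The limits are the expectations. Since $N\ge D^2/4$, Chevet's inequality \cite[Section 8.7]{vershynin} and Gaussian concentration give $\sup_{|v|=1}\hE(v^\top\xi)^4\le K$ with probability tending to one. So, under both $\hE$ and $\E$, the integrands in \eqref{eq:ulln} are bounded in $L^{4/3}$ and are Lipschitz functions of $(\tilde h,v)$ with values in $L^1$. Truncating them at a level $\Lambda$ changes their means by $O(\Lambda^{-1/3})$. Hoeffding's inequality and a union bound over a net of size $e^{O(D)}$ now prove \eqref{eq:ulln}, because $N/D\to\infty$.

Multiply \eqref{eq:h} by $h(x_l)$, average, and diagonalize $M'$. This gives
\[
\hE h^2\le\sup_{|v|=1}\hE\big[h\,((v^\top\xi)^2-1)\big].
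\]
By \eqref{eq:ulln}, $\|h\|=o_{\mathbb P}(1)$, uniformly over all fits.

\medskip\noindent\textbf{Step 2: $h$ cannot be small.}
Consider the vectors $(\xi_l^\top R\xi_l)_{l\le N}$ with $R\succeq0$ and $\tr R=1$, each centered by subtracting the mean of its entries. They form a compact convex set. By (F5), its distance from the origin is at least $c\sqrt D$ with probability tending to one. Let $\mu$ be the unit vector toward its nearest point. Then $\sum_l\mu_l=0$, and \eqref{eq:h} gives
\begin{equation}\label{eq:margin}
\sum_l\mu_lh(x_l)=\sum_l\mu_l\,\xi_l^\top M'\xi_l\ge c\sqrt D .
\end{equation}

The vector $\mu$ depends only on the matrices $\xi_l\xi_l^\top$. Conditionally on them, the $G_l$ and the signs of the $\xi_l$ are still independent, with unchanged laws. Choose an orthonormal basis $1,\psi_1,\dots,\psi_p$ of $\mathcal H$ by combining orthonormal bases of $\mathcal F_0$ and $\mathcal F_1$. Each $\psi_i(x_l)$ has conditional mean zero. Hence the conditional expectation of $\sum_i(\sum_l\mu_l\psi_i(x_l))^2$ is at most $\sum_l\mu_l^2(3+2|\xi_l|^2)$, which is $O(D)$ with probability tending to one. By Markov's inequality and Cauchy--Schwarz,
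\[
\sum_l\mu_lh(x_l)\le O_{\mathbb P}(\sqrt D)\,\|h\|=o_{\mathbb P}(\sqrt D).
\]
This contradicts \eqref{eq:margin}. So with probability tending to one there is no fit, and a certificate exists.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:main} and~\ref{thm:multi}}]
Gaussian inputs are almost surely generic when $n\ge n_0$. Choose $C\ge2k$ so that $n\ge Cd$ inputs are $\eps$-Gaussian with probability at least $1-e^{-d}$, for the values of $\eps$ required below. Neither this event nor the existence of a certificate involves the width.

For Theorem~\ref{thm:main}, Proposition~\ref{prop:sym} verifies the hypothesis of Theorem~\ref{thm:criterion} at every width. Part (i) then follows from Proposition~\ref{prop:regular}, and part (ii) from Proposition~\ref{prop:student}. Theorem~\ref{thm:multi} follows from Theorem~\ref{thm:local} together with Propositions~\ref{prop:regular} and~\ref{prop:student}(i).
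\end{proof}

\subsection{Proof of Theorem~\ref{thm:plusone}}\label{app:plusone}

\begin{proof}
Part (i) is the case $n=n_0$ of Theorem~\ref{thm:local}(ii). For (ii), we construct one set of inputs and then perturb it.

\medskip\noindent\textbf{Step 1: a certificate.}
By Lemma~\ref{lem:indep}, there are $\zeta_1,\zeta_2,\zeta_3>0$ at which the evaluation matrix of $\sigma(z)$, $z\sigma'(z)$ and $z^2\sigma''(z)$ is invertible. Choose $\Lambda\in\R^3$ with
\[
\sum_p\Lambda_p\sigma(\zeta_p)=\sum_p\Lambda_p\zeta_p\sigma'(\zeta_p)=0,\qquad\sum_p\Lambda_p\zeta_p^2\sigma''(\zeta_p)=1 .
\]
After relabeling, $\Lambda_3\sigma''(\zeta_3)>0$. Let $v=w_0/|w_0|^2$, and let $\xi_1,\dots,\xi_d$ be the vertices of a centered regular simplex in $w_0^\perp$. Take the $d+2$ inputs
\[
\zeta_1v,\qquad\zeta_2v,\qquad\zeta_3v+\xi_1,\ \dots,\ \zeta_3v+\xi_d,
\]
and let $\lambda=(\Lambda_1,\Lambda_2,\Lambda_3/d,\dots,\Lambda_3/d)$. Since $\sum\xi_l=0$, we have $\lambda\in T^\perp$ and
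\[
S(\lambda)=vv^\top+\frac{\Lambda_3\sigma''(\zeta_3)}d\sum_l\xi_l\xi_l^\top\succ0 .
\]
Moreover $\dim T=d+1$. Indeed, suppose that $c\,\sigma(w_0^\top x)+\sigma'(w_0^\top x)u^\top x$ vanishes at the inputs. Then $u^\top\xi_l$ does not depend on $l$, so $u$ is parallel to $w_0$. The invertibility above gives $c=0$ and $u=0$.

\medskip\noindent\textbf{Step 2: the symmetric trajectory.}
We use the notation of \eqref{eq:sym}. Because $\sum\xi_l=0$, the plane $w=\omega w_0$ is invariant and contains the symmetric trajectory. The loss is below its value at the origin, so $A>0$ and $\omega>0$ along it. Let $A_1(\omega)$ and $A_2(\omega)$ be the averages over the inputs of $\tau(z_0)/\tau(\omega z_0)$, with weights $\tau(\omega z_0)^2$ and $\tau(\omega z_0)^2\kappa(\omega z_0)$ respectively. Then $\dot A=\hE[\tau(z)^2]\,(A_1-A)$, and $\dot\omega$ has the sign of $A_2-A$.

The ratio being averaged decreases in $z_0$ if $\omega<1$ and increases if $\omega>1$, while $\kappa$ decreases. Chebyshev's sum inequality gives
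\[
1<A_1<A_2\quad(\omega<1),\qquad\qquad A_2<A_1<1\quad(\omega>1).
\]
So $(A,\omega)=(1,1)$ is the only equilibrium with $A,\omega>0$.

We have $A_1\to\infty$ as $\omega\to0$. For large $\bar A$, let $\bar\omega$ be the largest solution of $A_1(\bar\omega)=\bar A$. The set $\{0<A\le\bar A,\ \omega\ge\bar\omega\}$ is forward invariant along the trajectory, and it contains any given point of the trajectory if $\bar A$ is large. If $\omega\to\infty$, then $A\to\hE\tanh z_0$, whereas $A_2\to\min_p\tanh\zeta_p$, which is smaller. This would force $\dot\omega<0$ at late times, which is impossible. So the trajectory has an accumulation point. By (F1) and the loss bound, it converges to $\theta^\circ$.

\medskip\noindent\textbf{Step 3: perturbation.}
Since $\dim T=d+1$, the space $T^\perp$ varies continuously with the inputs, so nearby inputs also have a certificate. For the same reason, $\theta^\circ$ is a nondegenerate minimum of $\ell$ on the subspace of equal neurons. For all nearby inputs it therefore attracts one fixed neighborhood in that subspace. The unstable manifold of the origin depends continuously on the inputs, so the symmetric trajectory still enters this neighborhood. Theorem~\ref{thm:criterion}(i) now applies to almost every point of an open set of inputs.
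\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{optimistic} Y. Zhang, Z. Zhang, L. Zhang, Z. Bai, T. Luo, Z.-Q. J. Xu, Optimistic estimate uncovers the potential of nonlinear models, arXiv:2307.08921 (2023).
\bibitem{llr} Y. Zhang, L. Zhang, Z. Zhang, Z. Bai, Local linear recovery guarantee of deep neural networks at overparameterization, arXiv:2406.18035 (2024).
\bibitem{structure} T. Luo, L. Zhang, Y. Zhang, Geometry and local recovery of global minima of two-layer neural networks at overparameterization, arXiv:2309.00508 (2023).
\bibitem{source} J. Zhao, Z. Bai, Y. Zhang, Disentangle sample size and initialization effect on perfect generalization for single-neuron target, arXiv:2405.13787 (2024).
\bibitem{yehudai} G. Yehudai, O. Shamir, Learning a single neuron with gradient methods, Conference on Learning Theory (2020).
\bibitem{xudu} W. Xu, S. Du, Over-parameterization exponentially slows down gradient descent for learning a single neuron, Conference on Learning Theory (2023).
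\bibitem{chistikov} D. Chistikov, M. Englert, R. Lazi\'c, Learning a neuron by a shallow ReLU network: dynamics and implicit bias for correlated inputs, NeurIPS (2023).
\bibitem{tinaz} B. Tinaz, C. Xie, M. Soltanolkotabi, When both layers learn: training dynamics of representing linear models via ReLU networks, arXiv:2606.04476 (2026).
\bibitem{wang} Y. Wang, Y. Hua, E. Cand\`es, M. Pilanci, Overparameterized ReLU neural networks learn the simplest models: neural isometry and exact recovery, arXiv:2209.15265 (2022).
\bibitem{akiyama} S. Akiyama, T. Suzuki, On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting, arXiv:2106.06251 (2021).
\bibitem{candesli} E. Cand\`es, X. Li, Solving quadratic equations via PhaseLift when there are about as many equations as unknowns, arXiv:1208.6247 (2012).
\bibitem{mannelli} S. Sarao Mannelli, E. Vanden-Eijnden, L. Zdeborov\'a, Optimization and generalization of shallow neural networks with quadratic activation functions, NeurIPS (2020).
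\bibitem{martin} S. Martin, G. Biroli, F. Bach, High-dimensional analysis of gradient flow for extensive-width quadratic neural networks, arXiv:2601.10483 (2026).
\bibitem{fukumizu} K. Fukumizu, S. Amari, Local minima and plateaus in hierarchical structures of multilayer perceptrons, Neural Networks 13 (2000).
\bibitem{duval} V. Duval, G. Peyr\'e, Exact support recovery for sparse spikes deconvolution, Foundations of Computational Mathematics 15 (2015).
\bibitem{zhouge} M. Zhou, R. Ge, How does gradient descent learn features: a local analysis for regularized two-layer neural networks, arXiv:2406.01766 (2024).
\bibitem{burer} S. Burer, R. Monteiro, Local minima and convergence in low-rank semidefinite programming, Mathematical Programming 103 (2005).
\bibitem{boumal} N. Boumal, V. Voroninski, A. Bandeira, The non-convex Burer--Monteiro approach works on smooth semidefinite programs, NeurIPS (2016).
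\bibitem{achour} E. M. Achour, U. Hryniewicz, M. Westdickenberg, Avoidance of non-strict saddle points by blow-up, preprint (2025).
\bibitem{mei} S. Mei, Y. Bai, A. Montanari, The landscape of empirical risk for nonconvex losses, Annals of Statistics 46 (2018).
\bibitem{saunderson} J. Saunderson, P. Parrilo, A. Willsky, Diagonal and low-rank decompositions and fitting ellipsoids to random points, IEEE Conference on Decision and Control (2013).
\bibitem{bandeira} A. Bandeira, A. Maillard, Exact threshold for approximate ellipsoid fitting of random points, arXiv:2310.05787 (2023).
\bibitem{misiakiewicz} T. Misiakiewicz, G. Wen, The sharp SAT/UNSAT phase transition in random ellipsoid fitting, arXiv:2608.10184 (2026).
\bibitem{delacerda} S. de la Cerda, A. Potechin, M. Tulsiani, J. Xu, Sharp phase transition for ellipsoid fitting, arXiv:2608.12415 (2026).
\bibitem{koehler} F. Koehler, Y. Sohn, Universality and sharp thresholds for ellipsoid fitting, arXiv:2608.27372 (2026).
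\bibitem{lojasiewicz} S. {\L}ojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, Seminari di Geometria 1982--1983, Bologna (1984).
\bibitem{kmp} K. Kurdyka, T. Mostowski, A. Parusi\'nski, Proof of the gradient conjecture of R. Thom, Annals of Mathematics 152 (2000).
\bibitem{shilnikov} L. Shilnikov, A. Shilnikov, D. Turaev, L. Chua, Methods of Qualitative Theory in Nonlinear Dynamics, Part I, World Scientific (1998).
\bibitem{shub} M. Shub, Global Stability of Dynamical Systems, Springer (1987).
\bibitem{lee} J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Mathematical Programming 176 (2019).
\bibitem{guillemin} V. Guillemin, A. Pollack, Differential Topology, Prentice-Hall (1974).
\bibitem{vershynin} R. Vershynin, High-Dimensional Probability, Cambridge University Press (2018).
\end{thebibliography}

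\end{document}
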